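# A Short Proof of Asymptotic Normality for a Censored Deconvolution Kernel Density Estimator, with Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Sun, Wang and Khakurel stated central limit theorems for an inverse-probability-of-censoring weighted deconvolution estimator, with ordinary smooth or supersmooth errors and known censoring distribution. We derive both from one short argument, which needs no variance asymptotics and no computation of the mean. We keep their assumptions on the error and the kernel, and allow all their bandwidths. We add a tail condition on the weights and, for ordinary smooth errors, local positivity of the density of the uncensored observations. The original proofs tacitly use stronger forms of these two hypotheses, and examples show that neither can be omitted.

**Keywords** Asymptotic normality · Deconvolution · Right censoring · Lindeberg condition

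## 1 Introduction

Suppose that a lifetime $Z$ is recorded with an independent error $E$ of known density, so that the measurement is

$$X=Z+E. \tag{1}$$

Suppose also that $X$ is subject to an independent censoring time $C$. The data are then $n$ independent copies of $W=\min(X,C)$ and $\delta=I(X\le C)$, and the target is the density $f_Z$. Comte et al. [2] apply such a model to the length of pregnancy. As in Zhu et al. [11], we assume $0<p<1$, where $p=P(\delta=1)$.

Without censoring, the usual estimator is that of Stefanski and Carroll [8]. Fan [3] proved its asymptotic normality for ordinary smooth and supersmooth errors. For supersmooth errors, van Es and Uh [9, 10] found the asymptotic variance explicitly, under more specific assumptions on the error and the kernel.

Zhu et al. [11, Theorems 3.1 and 3.2] carry Fan's argument over to a weighted estimator for censored data. They check Lyapunov's condition by estimating three moments. In the ordinary smooth case they use an extension of a lemma of Parzen [6], a decay bound from [3] and a lemma of Masry [5]. In the supersmooth case they use Fan's quantitative upper and lower bounds for the deconvolution kernel.

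Our main objective is a proof that needs none of these results. We rescale the deconvolution kernel so that it is bounded and has a nonzero pointwise limit. Fatou's lemma then bounds the second moment from below. Since censored observations contribute zero, the Cauchy–Schwarz inequality transfers this bound to the variance. Lindeberg's condition can now fail only through large weights.

The kernel limits come from earlier work. The ordinary smooth limit and the sine–cosine alternative appear in Fan [3]. Approximation by a cosine, and normalization of the Fourier transform to a probability density concentrating at an endpoint, are ideas of van Es and Uh [9, 10]. The simplification here is that these limits are needed without any rate.

Our second objective is to state the hypotheses correctly. The proofs in [11] set $G(W_j)=0$ whenever $\delta_j=1$, where $G$ is the distribution function of $C$ (see the sentence before their equation (25)). This makes every nonzero weight equal to one. Their variance bounds (27) and (47) also require $f_{X|\delta=1}$ to be continuous and positive at the point of estimation. Our theorems contain that setting and allow unbounded weights as well.

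Section 2 defines the estimator, and Sect. 3 contains the proofs. Section 4 shows that positivity can be removed in the supersmooth case for the bandwidths of [11], and that the printed statements fail if any of the other added hypotheses is omitted. We do not treat the studentized corollaries of [11].

## 2 Non-parametric Estimator

Let $K$ be an even integrable kernel with $\int K=1$. Its Fourier transform $\varphi_K$ is real, even, bounded and continuous, with $\varphi_K(0)=1$. Write $\varphi_E$ for the characteristic function of $E$. Throughout, $z$ is fixed and the bandwidth $h=h_n$ tends to zero.

Let $\xi=\delta/(1-G(W))$, with $\xi=0$ when $\delta=0$, be the inverse-probability-of-censoring weight (see Satten and Datta [7]). The estimator of [11] is

$$\hat f_Z^{\rm IP}(z)=\frac1{nh}\sum_{j=1}^n \xi_j\,K^E\Big(\frac{z-W_j}{h}\Big),\qquad K^E(u)=\frac1{2\pi}\int e^{-itu}\frac{\varphi_K(t)}{\varphi_E(t/h)}\,dt. \tag{2}$$

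The function $K^E$ is real, because $\varphi_E(-t)=\overline{\varphi_E(t)}$.

Put $g=f_X/(1-G)$ on $\{G<1\}$ and $g=0$ elsewhere. Since $X$ has a density, $P(\delta=1\mid X)=1-G(X)$ almost surely. Hence, for Borel $m\ge0$,

$$\mathbb E[\xi^2m(W)]=\int m(x)g(x)\,dx. \tag{3}$$

## 3 Main Theorems

The conclusion to be proved is that the variance of the estimator is finite and positive for large $n$, and that

$$\frac{\hat f_Z^{\rm IP}(z)-\mathbb E\hat f_Z^{\rm IP}(z)}{\sqrt{\operatorname{Var}\hat f_Z^{\rm IP}(z)}}\xrightarrow{d}N(0,1). \tag{4}$$

Assumptions 3.1–3.3 are those of [11].

**Assumption 3.1** The function $\varphi_E$ has no real zeros, and one of the following holds as $t\to\infty$.

(i) *Ordinary smooth case:* $t^\beta\varphi_E(t)\to c$, where $c\ne0$ and $\beta\ge0$.

(ii) *Supersmooth case:* $c_1t^{\beta_0}e^{-t^\beta/\gamma}\le|\varphi_E(t)|\le c_2t^{\beta_0}e^{-t^\beta/\gamma}$, where $\beta,\gamma,c_1,c_2>0$ and $\beta_0\in\mathbb R$. In addition, either $\operatorname{Im}\varphi_E=o(\operatorname{Re}\varphi_E)$ or $\operatorname{Re}\varphi_E=o(\operatorname{Im}\varphi_E)$.

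We replace the tacit hypotheses of [11] by a positivity condition and, in each case, one weight condition.

- **(P)** For some $\kappa,d>0$, we have $g\ge\kappa$ almost everywhere on $[z-2d,z+2d]$.
- **(W1)** For some $\eta>0$, the function $g$ is essentially bounded on $\{G>1-\eta\}$.
- **(W2)** For some $\nu>0$, we have $\mathbb E\xi^{2+\nu}<\infty$.

Since $g\ge(1-G)f_X=p f_{X|\delta=1}$, condition (P) holds if $f_{X|\delta=1}$ is continuous and positive at $z$. Bounded weights satisfy (W2). They also satisfy (W1), because (3) then gives $g=0$ almost everywhere on $\{G>1-\eta\}$ for small $\eta$.

### 3.1 Case I: Ordinary Smooth Distribution

**Assumption 3.2** For an integer $s\ge0$, the function $\varphi_K$ has $s+2$ bounded integrable derivatives, and

$$\int(|\varphi_K(t)|+|\varphi_K'(t)|)\,|t|^\beta dt<\infty,\qquad \int|t|^{2\beta}\varphi_K(t)^2dt<\infty.$$

**Theorem 3.1** *Suppose that Assumptions 3.1(i) and 3.2, (P) and (W1) hold. If $h\to0$ and $nh\to\infty$, then (4) holds.*

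The following lemma serves for both classes of errors.

**Lemma 3.1** *Let $L_n$ be a positive multiple of $K^E$, with $|L_n|\le M$ for a constant $M$. Put*

$$V_n=\xi L_n\Big(\frac{z-W}{h}\Big),\qquad v_n=\mathbb EV_n^2.$$

*(a) If (P) holds and $L_n$ converges pointwise to a continuous function $L\not\equiv0$, then $\liminf v_n/h>0$.*

*(b) Conclusion (4) holds if $v_n<\infty$, $nv_n\to\infty$ and*

$$\mathbb E\big[V_n^2;\ \xi>\varepsilon\sqrt{nv_n}\,\big]=o(v_n)\quad\text{for every }\varepsilon>0. \tag{5}$$

**Proof of Lemma 3.1** (a) By (3) and Fatou's lemma,

$$\liminf \frac{v_n}{h}\ge\liminf\ \kappa\int_{|u|\le d/h}L_n(u)^2du\ge\kappa\int L^2>0.$$

(b) The left side of (4) is the standardized sum of $n$ independent copies of $V_n$. Since $V_n=\delta V_n$, the Cauchy–Schwarz inequality gives $(\mathbb EV_n)^2\le pv_n$. Therefore

$$\sigma_n^2:=\operatorname{Var}V_n\ge(1-p)v_n. \tag{6}$$

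Fix $\varepsilon>0$. For large $n$ we have $|\mathbb EV_n|\le\varepsilon\sigma_n\sqrt n$. On the event $D_n=\{|V_n-\mathbb EV_n|>2\varepsilon\sigma_n\sqrt n\}$ it follows that $|V_n|>\varepsilon\sigma_n\sqrt n\ge|\mathbb EV_n|$. Thus, on $D_n$,

$$(V_n-\mathbb EV_n)^2\le4V_n^2\qquad\text{and}\qquad \xi>\varepsilon M^{-1}\sqrt{(1-p)nv_n}.$$

By (5) and (6), $\mathbb E[(V_n-\mathbb EV_n)^2;D_n]=o(\sigma_n^2)$. This is the hypothesis of Lindeberg's central limit theorem [1, Theorem 27.2]. ∎

**Proof of Theorem 3.1** Put

$$\psi_n(t)=\frac{h^\beta\varphi_K(t)}{\varphi_E(t/h)},\qquad L_n(u)=\int e^{-itu}\psi_n(t)\,dt.$$

For $t>0$ we have $\psi_n(t)\to t^\beta\varphi_K(t)/c$, and $\psi_n(-t)=\overline{\psi_n(t)}$. Since $\varphi_E$ is continuous and has no zeros, Assumption 3.1(i) gives $1/|\varphi_E(t)|\le A(1+|t|)^\beta$ for a constant $A$. So, for $h\le1$,

$$|\psi_n(t)|\le A(1+|t|)^\beta|\varphi_K(t)|,$$

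and the right side lies in $L^1\cap L^2$. By dominated convergence, $\psi_n$ tends to a nonzero limit in both spaces. By Plancherel's theorem, $L_n$ then converges in $L^2$, as well as uniformly and boundedly, to a continuous $L\not\equiv0$. Lemma 3.1(a) gives $h=O(v_n)$, and hence $nv_n\to\infty$.

By (P), $G(z+d)<1$. Fix $\lambda$ so large that $\xi>\lambda$ forces both $W>z+d$ and $G(W)>1-\eta$. If $B$ is the bound in (W1), then (3) and the convergence in $L^2$ give

$$\mathbb E[V_n^2;\ \xi>\lambda]\le Bh\int_{|u|>d/h}L_n(u)^2du=o(h). \tag{7}$$

This proves both $v_n<\infty$ and (5), so Lemma 3.1(b) applies. ∎

**Remark** The proof uses no derivatives. If $\varphi_E$ is continuously differentiable with $\varphi_E'(t)=O(|t|^{-\beta-1})$, then (W1) may be replaced by $\mathbb E\xi^2<\infty$. Indeed, in that case

$$|\psi_n'(t)|\le A'\big\{(h+|t|)^\beta|\varphi_K'(t)|+(h+|t|)^{\beta-1}|\varphi_K(t)|\big\}.$$

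The right side is bounded in $L^1$, since the Riemann–Lebesgue lemma forces $\beta>0$. Integration by parts gives $|uL_n(u)|\le A''$, which is the decay bound that [11] quotes from [3]. The left side of (7) is then at most $(A''h/d)^2\,\mathbb E\xi^2=o(h)$.

### 3.2 Case II: Supersmooth Distribution

**Assumption 3.3** The function $\varphi_K$ vanishes outside $[-1,1]$ and has $s+2$ continuous derivatives. For some $c_3>0$ and $r_0\in(0,1)$, we have $\varphi_K(t)>c_3(1-t)^{s+3}$ on $[r_0,1)$.

**Theorem 3.2** *Suppose that Assumptions 3.1(ii) and 3.3, (P) and (W2) hold. If $h\to0$ and $nh^{1+2/\nu}\to\infty$, then (4) holds. In particular, it holds for $h=a(\ln n)^{-1/\beta}$ with any $a>0$. If the weights are bounded, then $h\to0$ and $nh\to\infty$ suffice.*

**Proof of Theorem 3.2** Put

$$\psi_n(t)=\frac{\varphi_K(t)}{A_n\varphi_E(t/h)},\qquad L_n(u)=\int_{-1}^1 e^{-itu}\psi_n(t)\,dt,$$

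with $A_n>0$ chosen so that $\int|\psi_n|=1$. Then $|L_n|\le1$, and $2|\psi_n|$ is a probability density on $[0,1]$.

This density concentrates at $1$. Indeed, $\varphi_E$ is continuous and has no zeros, so Assumption 3.1(ii) gives

$$\frac1{|\varphi_E(t/h)|}=\exp\Big\{\frac{|t|^\beta}{\gamma h^\beta}+O\big(\ln(1/h)\big)\Big\}\quad\text{uniformly for }|t|\le1. \tag{8}$$

For fixed $r_0<r<r'<1$, it follows that

$$\int_0^r|\psi_n|\le\frac{\int_0^r|\psi_n|}{\int_{r'}^1|\psi_n|}\le\exp\Big\{-\frac{r'^{\beta}-r^\beta}{\gamma h^\beta}+O\big(\ln(1/h)\big)\Big\}\to0.$$

The phase $\theta=|\varphi_E|/\varphi_E$ is continuous, and by Assumption 3.1(ii) its square tends to $1$ or to $-1$ at $+\infty$. Hence $\theta(t)\to\omega$ for some $\omega\in\{\pm1,\pm i\}$. On $[r,1)$ we have $\psi_n(t)=\theta(t/h)|\psi_n(t)|$, and there $\theta(t/h)\to\omega$ uniformly. Since $L_n(u)=2\operatorname{Re}\int_0^1e^{-itu}\psi_n(t)\,dt$, we obtain

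$$\limsup_n\big|L_n(u)-\operatorname{Re}(\omega e^{-iu})\big|\le(1-r)|u|.$$

Letting $r\uparrow1$ shows that $L_n(u)$ tends to $\pm\cos u$ or $\pm\sin u$. Lemma 3.1(a) gives $h=O(v_n)$, and hence $nv_n\to\infty$.

Finally, $|V_n|\le\xi$. So $v_n\le\mathbb E\xi^2<\infty$, and

$$\frac1{v_n}\,\mathbb E\big[V_n^2;\ \xi>\varepsilon\sqrt{nv_n}\,\big]\le\frac{\mathbb E\xi^{2+\nu}}{\varepsilon^\nu\,(nv_n^{1+2/\nu})^{\nu/2}}. \tag{9}$$

The right side tends to zero when $nh^{1+2/\nu}\to\infty$. For bounded weights, the left side is eventually zero as soon as $nh\to\infty$. Lemma 3.1(b) completes the proof. ∎

## 4 The Added Hypotheses

Nothing in this section is used in Sect. 3. We first show that, for the bandwidths of [11], the supersmooth theorem holds even where (P) fails.

**Proposition 4.1** *Suppose that Assumptions 3.1(ii) and 3.3 and (W2) hold, and let $h=a(\ln n)^{-1/\beta}$ with $a>0$. Then (4) holds at every real $z$.*

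We use the classical Poisson–Jensen inequality [4, Chap. II, Sect. 4]. If $F$ is bounded and analytic in the upper half-plane and continuous up to the real line, then

$$\ln|F(i)|\le\frac1\pi\int\frac{\ln|F(y)|}{1+y^2}\,dy. \tag{10}$$

**Proof of Proposition 4.1** Keep the notation of the preceding proof, where (P) was used only to bound $v_n$ from below. By (9), it is enough to show that $v_n\ge h^k$ for some constant $k$ and all large $n$. Put

$$F_n(\zeta)=\int_{-1}^1e^{i\zeta(1-t)/h}\psi_n(t)\,dt.$$

This entire function satisfies $|F_n|\le1$ on the closed upper half-plane, and $|F_n(y)|=|L_n(y/h)|$ for real $y$.

Let $J=[1-2h^{\beta+1},1-h^{\beta+1}]$. On $J$ we have $(1-t)/h\le2$, and $(1-t^\beta)/h^\beta$ is bounded. By (8), $A_n\le\exp\{1/(\gamma h^\beta)+O(\ln(1/h))\}$. So (8) and Assumption 3.3 bound $|\psi_n|$ from below on $J$ by a fixed power of $h$. Also, $\operatorname{Re}(\bar\omega\psi_n)\ge|\psi_n|/2$ on $[r_0,1)$ for large $n$. Hence, for a constant $k_1$ and large $n$,

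$$|F_n(i)|\ge\operatorname{Re}\big(\bar\omega F_n(i)\big)\ge\frac{e^{-2}}2\int_J|\psi_n|-e^{-(1-r_0)/h}\ge h^{k_1}.$$

Since $p>0$, there are $\kappa>0$ and a bounded set $S$ of positive measure $|S|$ such that $g(z-y)\ge\kappa$ for $y\in S$. As $\ln|F_n|\le0$, inequality (10) gives $\int_S\ln|F_n|\ge k_2\ln h$ for a constant $k_2$. By (3) and Jensen's inequality,

$$v_n\ge\kappa\int_S|F_n|^2\ge\kappa|S|\exp\Big(\frac2{|S|}\int_S\ln|F_n|\Big)\ge\kappa|S|\,h^{2k_2/|S|}.\qquad ∎$$

Each example below satisfies all the printed assumptions of the corresponding theorem in [11]. In the first two, $E$ has density $\frac12e^{-|x|}$, so that $K^E=K-h^{-2}K''$.

**Example 1** *(P) cannot be omitted from Theorem 3.1.* Take $C\equiv1$, $z=2$ and a smooth compactly supported $K$. Then $\xi=\delta$, so (W1) holds. But the estimator is identically zero for small $h$.

**Example 2** *(W1) cannot be omitted from Theorem 3.1.* Take the Gaussian kernel and $1-G(x)=\exp\{-(x/1.5)^{2.1}\}$ for $x\ge0$. This is the Weibull censoring law simulated in [11]. The density $f_X(x)$ is at least a constant multiple of $e^{-|x|}$, so (P) holds. Since $K^E(u)=\{1+h^{-2}(1-u^2)\}K(u)$, formula (3) shows that the estimator has infinite variance for every $h$.

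**Example 3** *(W2) cannot be omitted from Theorem 3.2, even when the variance is finite.* Let $Z$ and $E$ be standard normal, and take

$$1-G(x)=e^{-x^2/4}\ \ (x\ge0),\qquad \varphi_K(t)=(1-t^2)_+^{s+3},\qquad z=0,\qquad h=a(\ln n)^{-1/2}.$$

Then $g=f_X$ on $(-\infty,0)$ and $g=(4\pi)^{-1/2}$ on $[0,\infty)$. So (P) holds, and $v_n<\infty$ by Plancherel's theorem.

The substitution $t=1-h^2y$ and dominated convergence show that $\int_{1-h^2}^1\psi_n$ has a positive limit. By Cauchy–Schwarz, $\int\psi_n^2$ is therefore at least a constant multiple of $h^{-2}$. As $L_n$ is even, (3) and Plancherel's theorem give $v_n\ge\kappa_1/h$ for large $n$, with $\kappa_1>0$ independent of $a$.

Let $R=3\sqrt{\ln n}=3a/h$. Then $P(\max_jW_j>R)\le ne^{-R^2/4}\to0$. In (4), delete the summands with $W_j>R$, keeping the centering and the denominator. This changes the statistic only on an event of vanishing probability. By (3) and (6), the modified statistic has variance at most

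$$\frac{1+R}{(1-p)v_n}\le\frac{3a+h}{(1-p)\kappa_1}.$$

For small $a$ this bound has a limit below $1$. Convergence in distribution to $N(0,1)$ would force the lower limit of the variances to be at least $1$, so (4) fails.

These examples show that some hypothesis on the weights is needed in each case. We do not claim that (W1) and (W2) are the weakest possible.
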